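\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\conv}{conv}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\ii{\mathrm{i}}
\newcommand\mcT{\mathcal{T}}
\newcommand\mcS{\mathcal{S}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Cost of the Majority Predictor: Optimal Margin Exponents for Transfer with One-Hidden-Layer Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer learning bounds of Nguyen et al.\ assume that the retrained head can match the majority predictor, which merges the classes of the source classifier. We determine the weight norm that this takes with one hidden layer. For a linear source head with $m$ classes and margin $\gamma$, norm $\exp(O(\gamma^{-2/3}\log^{5/3}m))$ always suffices. For every $\zeta>0$, norm $\exp(\gamma^{-2/3+\zeta})$ can be necessary with polynomially many classes. For orthonormal source heads, the optimal exponent is $1/2$. These results give the sample size at which the bounds take effect for such heads.
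\end{abstract}

\section{Introduction}

Nguyen, Ho, Dinh, Hassner, and Nguyen~\cite{mpa} bound the risk of a transferred network by three terms: the empirical source risk, one minus the \emph{majority predictor accuracy} (MPA), and a norm-based complexity term. Their proof assumes that some target head does as well, with a positive margin, as running the source classifier and relabeling its output. The analyses of earlier transferability scores make similar assumptions~\cite{nce,leep}. A sufficiently large network satisfies the assumption, but the norm it uses is charged to the complexity term. How good the bounds can be therefore depends on how much norm is needed to merge the classes of a linear classifier.

We answer this question for heads with one hidden layer. This is the critical depth, since a linear head may be unable to merge classes at all, while two hidden layers do it at polynomial cost. Suppose that the source head has $m$ classes and margin $\gamma$, and that the features and class vectors lie in the unit ball. Summing exponentials of the source logits gives a head of norm $m^{O(1/\gamma)}$. We show that the right exponent of $1/\gamma$ is $2/3$.

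Our contributions are: (1) an upper bound with exponent $2/3$, in every dimension and for every merging; (2) an example showing that this exponent is optimal; (3) matching bounds with exponent $1/2$ when the source head has spectral norm at most one; and (4) an MPA bound that does not need the assumption, together with a task on which the source risk is zero and the MPA is one, yet the complexity term does not begin to decay until the sample size is $\exp(\gamma^{-2/3+\zeta})$.

\textbf{Related Work.} A merged linear classifier is essentially a nearest neighbor rule. Such rules have been represented by sums of exponentials~\cite{hlt} and compared with circuit classes~\cite{dpr}. To our knowledge, the resulting bound $m^{O(1/\gamma)}$ was the best general one for $m$ polynomial in $1/\gamma$. More is known about a single polyhedron with a margin~\cite{ks,pv}, but a merged class is a union of polyhedra. Safran, Reichman, and Valiant prove lower bounds for approximating the maximum~\cite{srv1} and other Lipschitz functions~\cite{srv2} with one hidden layer. Hardness of approximating the maximum does not carry over to a head, which only has to make the right decision.

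The lower bounds closest to ours concern threshold weight, starting with Beigel's bound for decision lists~\cite{beigel} and Thaler's extension of it~\cite{thaler}. On $r$ bits, Bun and Thaler obtain weight $\exp(r^{1/2-\zeta})$ at depth three~\cite{bt3}, and $\exp(r^{1-\zeta})$ is known for circuits whose depth grows with $1/\zeta$ (see~\cite{sw}). We need weight $\exp(r^{1-\zeta})$ for a decision list that has at most $r$ priority levels and a unique winning term. We use Beigel's level-by-level doubling argument, and a recursion modeled on the degree amplification of Bun and Thaler~\cite{btac}, a constant-width version of which is due to Sherstov~\cite{dnf}. The new ingredient is a way for all priority levels to share the same bits. Our upper bound combines Barron's Fourier method~\cite{barron,kb} with a Gaussian inequality of McMullen and Vitale~\cite{mcmullen,vitale}.

\section{Transfer with Shallow Heads: Formal Setting}
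\label{sec:setting}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\ii=\sqrt{-1}$, and $c,C$ are positive absolute constants. For a score vector $v$, let $\mar(v,t)=v_t-\max_{t'\ne t}v_{t'}$.

The source model consists of a feature extractor $w^*$ with values in the unit ball of $\R^r$ and a linear head $h_V(z)=\argmax_s\ip{v_s}{z}$. The matrix $V$ has between $2$ and $m$ rows $v_s$, each of norm at most one. The target task has $m_T\ge2$ classes. A \emph{head} is a function of arbitrary finite width of the form
\[
k(z)=\sum_j a_j\,\sigma(\ip{u_j}{z}+b_j),\qquad\text{with norm}\quad \|k\|_*=\sum_j\|a_j\|\,\|(u_j,b_j)\|,
\]
where $a_j\in\R^{m_T}$, or $a_j\in\R$ for a \emph{scalar head}. We take $\sigma$ to be the ReLU. The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:spectral} hold for every $1$-Lipschitz $\sigma$ with $\sigma(0)=0$.

Let $\mcS=\{(x_i,s_i)\}_{i=1}^n$ and $\mcT=\{(x_i,t_i)\}_{i=1}^n$ be the source and target samples. The majority predictor $f_{\rm mp}$ sends each source label to the target label seen most often with it, and $\mathrm{MPA}(\mcT|\mcS)$ is the fraction of indices with $t_i=f_{\rm mp}(s_i)$. Let $\widehat R_{\mcT,\rho}(w^*,k)$ be the fraction of indices with $\mar(k(w^*(x_i)),t_i)<\rho$, and define $\widehat R_{\mcS,\gamma}(w^*,V)$ in the same way. The transferred head $k^*$ minimizes $\widehat R_{\mcT,\rho}$ over a class $\Omega_k$, and $R_T(w^*,k^*)$ is its true risk.

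Assumption~1 of~\cite{mpa} says that, for some $\bar\rho>0$, some head in $\Omega_k$ has $\bar\rho$-margin risk at most the empirical target risk of $f_{\rm mp}\circ h_V$. Under it, Theorem~1 of~\cite{mpa} holds for $\rho\le\bar\rho$. Its complexity term is $\max_i\|x_i\|\,\mathcal F_{\mathcal A}/(\rho\sqrt n)$ up to logarithms, where $\mathcal F_{\mathcal A}$ is built from the norms of the weight matrices.

\section{Majority Predictor Norm}

Let $Z_\gamma(V)$ be the set of $z$ in the unit ball with $\mar(Vz,h_V(z))\ge\gamma$. We measure the cost of matching a majority predictor on this set.

\begin{definition}
Let $f$ map source labels to target labels. A head $k$ \emph{realizes} $(V,f,\gamma)$ if $\mar(k(z),f(h_V(z)))\ge1$ for all $z\in Z_\gamma(V)$. The \emph{majority predictor norm} is
\[
N(m,\gamma)=\sup_{r,V,m_T,f}\ \inf\{\|k\|_*: k\text{ realizes }(V,f,\gamma)\}.
\]
We write $N_{\rm sp}(m,\gamma)$ when $V$ is also required to have spectral norm at most one.
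\end{definition}

We say that a function on the unit ball has \emph{Fourier weight} at most $W$ if it equals $\sum_jc_je^{\ii\ip{\xi_j}{z}}$ with $\sum_j|c_j|\le W$. The following standard lemma (cf.~\cite{barron,kb}) converts between heads and Fourier sums.

\begin{lemma}
\label{lem:fourier}
(a) If $\phi$ is $1$-Lipschitz, $|\phi(0)|\le1$, and $\|u\|\le1$, then $\phi(\ip uz)=\sum_jc_je^{\ii\ip{\xi_j}z}$ on the unit ball, with $\sum_j|c_j|(1+\|\xi_j\|)^{1/4}\le C$. In particular, a scalar head $g$ has Fourier weight at most $C\|g\|_*$.

(b) If $G(z)=\int e^{\ii\ip\xi z}d\nu(\xi)$ and $A=\int(1+\|\xi\|)^2d|\nu|<\infty$, then $\operatorname{Re}G$ is a uniform limit on the unit ball of scalar heads of norm at most $3A$.
\end{lemma}

\begin{proof}
(a) Extend $\phi|_{[-1,1]}$ by reflection to a $4$-periodic function $\sum_jc_je^{\ii\pi jt/2}$. Then $|c_0|\le2$, and Parseval's identity gives $\sum_j(\pi j/2)^2|c_j|^2\le1$. The Cauchy--Schwarz inequality gives the first claim. For a unit with $\lambda=\|(u,b)\|>0$, apply it to $\phi(t)=\sigma(\lambda t+b)/\lambda$ and the direction $u/\lambda$.

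(b) $\operatorname{Re}G$ is an integral against $|\nu|$ of functions $\phi(\ip uz)$ with $\|u\|=1$ and $\phi(t)=\cos(\|\xi\|t+\vartheta)$. On $[-1,1]$,
\[
\phi(t)=\phi(-1)\sigma(1)+\phi'(-1)\sigma(t+1)+\int_{-1}^1\phi''(s)\sigma(t-s)\,ds .
\]
This representation has norm at most $3(1+\|\xi\|)^2$. Its inner weights lie in a compact set, so the integrals can be discretized uniformly in $z$.
\end{proof}

In the lower bounds, the target label is $y(z)=f(h_V(z))\in\{\pm1\}$. If $k$ realizes $(V,f,\gamma)$, then the difference $g$ of its two scores has Fourier weight at most $C\|k\|_*$ and satisfies $yg\ge1$ on $Z_\gamma(V)$. It is therefore enough to bound the Fourier weight of such real functions $g$.

\section{Bounds for General Source Heads}

\subsection{Upper Bound}

The idea is to raise the softmax to a power. The softmax is bounded on a complex tube around $\R^r$. We first show that any such function has a small Fourier transform after it is multiplied by a Gaussian. That factor is positive, so it changes no decision.

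We use the following inequality~\cite{mcmullen,vitale}. For a compact convex set $T\subset\R^r$ and a standard Gaussian vector $\xi$,
\begin{equation}
\E\exp\sup_{y\in T}\big(\ip\xi y-\|y\|^2/2\big)\le\exp\E\sup_{y\in T}\ip\xi y .
\label{eq:wills}
\end{equation}

\begin{lemma}
\label{lem:tube}
Let $\beta\ge1$ and $a=2\sqrt{2\log 2m}$. Suppose that $H$ is holomorphic near the tube $\{z\in\mathbb C^r:\|V\operatorname{Im}z\|_\infty\le1/\beta\}$ and that $|H|\le1$ on the tube. Then $G(z)=H(z)e^{-a^2\beta^2\|z\|^2/2}$ equals $\int\widehat G(\xi)e^{\ii\ip\xi z}d\xi$ on $\R^r$, with
\[
\int(1+\|\xi\|)^2|\widehat G(\xi)|\,d\xi\le C(a\beta r)^2m .
\]
\end{lemma}

\begin{proof}
We rescale $z$ by $a\beta\ge1$, which accounts for the factor $(a\beta)^2$. The Gaussian becomes $e^{-\|z\|^2/2}$, and the tube becomes $\operatorname{Im}z\in P=\{u:\|Vu\|_\infty\le a\}$. For any $u\in P$, Cauchy's theorem in the direction $u$ lets us replace $z$ by $z-\ii u$ in $\widehat G(\xi)=(2\pi)^{-r}\int G(z)e^{-\ii\ip\xi z}dz$. Hence
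\[
|\widehat G(\xi)|\le(2\pi)^{-r/2}e^{-\psi(\xi)},\qquad \psi(\xi)=\max_{u\in P}\big(\ip\xi u-\|u\|^2/2\big).
\]
The maximizer $u$ is the projection of $\xi$ onto $P$. By the optimality conditions, $y=\xi-u$ has the form $\sum_s\lambda_sv_s$ with $\ip yu=a\|\lambda\|_1$. Therefore
\[
-\psi(\xi)=-\|\xi\|^2/2+\ip\xi y-\|y\|^2/2-a\|\lambda\|_1 .
\]
Let $T=\conv\{\pm v_s\}$, so that $\E\sup_{y\in T}\ip\xi y\le a/2$ for a standard Gaussian $\xi$. If $j-1\le\|\lambda\|_1<j$, then $y\in jT$. Summing over $j$ and applying Eq.~\eqref{eq:wills} to $jT$, we get
\[
(2\pi)^{-r/2}\int e^{-\psi}\le\sum_{j\ge1}e^{-a(j-1)}e^{ja/2}\le2e^{a/2}\le8m .
\]
It remains to insert the weight. Since $P$ contains the unit ball, $\|\xi\|\le\psi(\xi)+1/2$. Thus $(1+\|\xi\|)^2\le4(r+1)^2e^{\psi(\xi)/(r+1)}$. Put $t=r/(r+1)$. As $\psi$ is convex and $\psi(0)=0$, we have $t\psi(\xi)\ge\psi(t\xi)$, and so $\int e^{-t\psi}\le t^{-r}\int e^{-\psi}\le e\int e^{-\psi}$. This proves the bound, and Fourier inversion applies.
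\end{proof}

\begin{theorem}
\label{thm:upper}
For all $m\ge2$ and $\gamma\in(0,1]$, we have $N(m,\gamma)\le\exp(C\gamma^{-2/3}\log^{5/3}m)$.
\end{theorem}

\begin{proof}
By projecting onto the row span of $V$, we may assume that $r\le m$. Let $\beta=(\log(2m)/\gamma)^{1/3}$ and $q=\lceil\beta^2\rceil$, and define
\[
p_s(z)=\frac{e^{\beta\ip{v_s}z}}{\sum_{s'}e^{\beta\ip{v_{s'}}z}},\qquad H_t(z)=\sum_{s:f(s)=t}\big(p_s(z)/2\big)^q .
\]
On the tube, each exponential has argument in $[-1,1]$. Hence $\sum_s|p_s|\le1/\cos1\le2$ and $|H_t|\le1$. Let $G_t$ be the function obtained from $H_t$ in Lemma~\ref{lem:tube}.

Take $z\in Z_\gamma(V)$ and $s=h_V(z)$. Then $p_s\ge1/m$, and $p_{s'}^q\le e^{-q\beta\gamma}p_s^q\le p_s^q/(2m)$ for $s'\ne s$. The Gaussian factor is at least $(2m)^{-4\beta^2}$. So the vector $(G_t(z))_t$ has margin at least $\mu=\frac12(2m)^{-q-4\beta^2}$ at the label $f(s)$.

At most $m$ of the $G_t$ are nonzero. Approximate each of them within $\mu/4$ by Lemma~\ref{lem:fourier}(b), and multiply by $2/\mu$. The resulting head realizes $(V,f,\gamma)$, and its norm is at most $Ca^2\beta^2m^4/\mu=\exp(O(\beta^2\log m))$.
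\end{proof}

\subsection{Lower Bound}

The features will be bit strings $X$. Each source class will be a \emph{term}, meaning a conjunction of some bits, with one of $K$ priority levels. The satisfied term of highest level wins. On $r_0$ bits, this gives a margin of order $1/(K\sqrt{r_0})$. We will force the size of $g$ to double at each level. To reach the exponent $2/3$, all $K$ levels must fit into about $K$ bits.

The following object allows the levels to share bits. It consists of switches with states in $\Sigma=\{0,1,+,-\}$. State $0$ means that no term of the switch holds, and state $1$ means that exactly one holds. The states $\pm$ absorb errors. For $\theta\in[0,1]$ and $\eta\ge0$, define the signed measure
\begin{equation}
\omega=(1-\theta)\delta_1+(\theta+\eta)\delta_+-\eta\,\delta_--\delta_0 .
\label{eq:omega}
\end{equation}
We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

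\begin{definition}
A \emph{$(\theta,\eta,D,\varepsilon)$-board} with $L$ switches consists of a list of terms for each switch, and a distribution $\Phi(x)$ on $\{0,1\}^{r_0}$ for each $x\in\Sigma^L$, with two properties.

(B1) Almost surely under $\Phi(x)$, no entry of list $i$ is satisfied if $x_i=0$, and exactly one is satisfied if $x_i=1$.

(B2) For any $\xi\in\R^{r_0}$, let $F(x)=\E_{X\sim\Phi(x)}e^{\ii\ip\xi X}$, extended multilinearly to tuples of signed measures on $\Sigma$. Then $|F|\le\varepsilon$ whenever exactly $D$ arguments equal $\omega$ and the others are arbitrary states.
\end{definition}

We need a board with $D=1$ and exponentially small $\varepsilon$. We start with a large $D$, where a small $\varepsilon$ is easy to obtain, and then reduce $D$ without adding bits.

\begin{lemma}
\label{lem:base}
For all positive integers $q$ and $D\le L$, there is a $(0,0,D,(3/\sqrt q)^D)$-board with $L$ switches on $2qL$ bits. Each of its lists has $q$ terms of width two.
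\end{lemma}

\begin{proof}
Each switch has its own $q$ pairs of bits, with one term for each pair, and different switches are independent. In the states $0,+,-$, the pairs are independent and uniform on $\{00,01,10\}$. In state $1$, a uniformly chosen pair is then replaced by $11$. Property (B1) is clear.

Fix $\xi$ and a switch. Let $s_j,t_j$ be the phases $e^{\ii\xi_i}$ of the two bits in pair $j$, and let $\phi_j=(1+s_j+t_j)/3$. Then $9(1-|\phi_j|^2)\ge|1-s_j|^2+|1-t_j|^2$, so
\[
|s_jt_j-\phi_j|\le\tfrac23(|1-s_j|+|1-t_j|)\le3\sqrt{1-|\phi_j|^2}.
\]
By Cauchy--Schwarz and telescoping, the characteristic functions of states $1$ and $0$ differ by at most
\[
\frac3q\sum_j\sqrt{1-|\phi_j|^2}\prod_{i<j}|\phi_i|\le\frac3{\sqrt q}\Big(\sum_j(1-|\phi_j|^2)\prod_{i<j}|\phi_i|^2\Big)^{1/2}\le\frac3{\sqrt q}.
\]
Since $F$ is a product over the switches, (B2) follows.
\end{proof}

The reduction uses a dual polynomial for the OR function, as in~\cite{btac}. What matters for us is that its mean is bounded.

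\begin{lemma}
\label{lem:moments}
Let $d\ge8$ be an integer and $\kappa=1+d^5$. There are distributions $p_0,p_1$ on $\{0,\dots,\kappa\}$ with equal moments up to order $d$ and means at most $5$, such that $p_0(0)\ge1-4/d$ and $p_1(1)\ge1-4/d$.
\end{lemma}

\begin{proof}
The Lagrange weights for evaluating at $0$ from the nodes $dj^4$, $j\in[d]$, are $l_j=\prod_{i\ne j}(1-j^4/i^4)^{-1}$. We have
\[
\prod_{i\ne j}|1-j^2/i^2|=\frac{(d-j)!\,(d+j)!}{2\,(d!)^2}\ge\frac12,\qquad\prod_{i\ne j}(1+j^2/i^2)\ge2^{j-1},
\]
so $\sum_j|l_j|\le4$. Put $x_j=1+dj^4$ and $\mu=\delta_1-\delta_0-\sum_j(l_j/x_j)(\delta_{x_j}-\delta_0)$. If $Q$ has degree at most $d$, interpolating the polynomial $(Q(1+t)-Q(0))/(1+t)$ at $t=0$ shows that $\int Q\,d\mu=0$. Moreover, $\mu(1)=1$, $\mu(0)<0$, the variation of $\mu$ outside $\{0,1\}$ is at most $4/d$, and $\sum_xx|\mu(x)|\le5$. The positive and negative parts of $\mu$ have the same mass, which is at least one. Normalizing them gives $p_1$ and $p_0$.
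\end{proof}

\begin{lemma}
\label{lem:amplify}
Let $d,\kappa$ be as above, let $\ell,b,B,S,L',D'$ be positive integers, and put $D=dD'$. Suppose that there is a $(\theta,\eta,D,\varepsilon)$-board with $2SbB$ switches, and that
\[
\ell(b\theta+4/d)\le\theta'\le1,\qquad 2\ell b\kappa\eta\le1,\qquad \ell L'\le B^b,\qquad S\ge\max\{15\ell L'/\theta',\ \ell\kappa D'\}.
\]
Then there is a $(\theta',\eta',D',\varepsilon')$-board with $L'$ switches on the same bits, where
\[
\eta'=\ell\kappa\big(4\ell b\kappa\eta+(4/d)^\ell\big),\qquad\varepsilon'=(6\ell b\kappa)^D\varepsilon+6^De^{-S/(3\ell\kappa)} .
\]
The maximum width grows by a factor of at most $\ell b$. If the old lists have length $\Lambda$, the new ones have length $(2S\Lambda^b)^\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: terms.} Divide the old switches into $2S$ \emph{slots}, each a copy of $[b]\times[B]$. An \emph{address} $a\in[B]^b$ selects the $b$ switches $(j,a_j)$ in each slot. Give each new switch $\ell$ addresses, with no address used twice. To form a term of a new switch, choose a slot for each of its addresses, choose a term of each old switch selected there, and take the conjunction.

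\emph{Step 2: patterns.} A \emph{pattern} for a new switch gives each of its addresses $a$ a count $c_a\in\{0,\dots,\kappa\}$ and a sequence of $c_a$ words in $\Sigma^b$. Its \emph{size} is $\sum_ac_a$. Let $\pi^*$ be the pattern in which every count and every letter is $1$.

Given a pattern for every new switch, we generate $X$ as follows. If the total size exceeds $2S$, first replace every pattern other than $\pi^*$ by the empty pattern, which leaves size at most $\ell L'\le S$. Send the words to distinct slots uniformly at random. Write each word on the old switches that its address selects in its slot, and put all other old switches in state $0$. Then draw $X$ from the old board.

If a slot receives no word of address $a$, then some switch that $a$ selects there is in state $0$, because distinct addresses differ in some position. So a pattern with a zero count leaves all terms of its switch unsatisfied, and $\pi^*$ satisfies exactly one.

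\emph{Step 3: states.} We now define distributions $Q_0,Q_1,Q_+,Q_-$ on patterns. The new $\Phi(x)$ draws the pattern of each switch $i$ independently from $Q_{x_i}$ and applies Step~2.

Let $\alpha=\omega+\delta_0$ and $\bar\alpha=(1-\theta)\delta_1+\theta\delta_+$, so that $\|\alpha-\bar\alpha\|_1=2\eta$. For $j\in\{0,1\}$, let $P_j$ be the signed measure on patterns whose counts are independent with law $p_j$ and whose letters, given the counts, carry the product of copies of $\alpha$. Let $\bar P_j$ be the probability measure obtained with $\bar\alpha$ in place of $\alpha$. Then
\[
\|P_j\|_1\le(1+2\eta)^{\ell b\kappa}\le e,\qquad\|P_j-\bar P_j\|_1\le(1+2\eta)^{\ell b\kappa}-1\le4\ell b\kappa\eta .
\]
Let $Q_1=\delta_{\pi^*}$. Obtain $Q_0$ from $\bar P_0$ by replacing every pattern without a zero count by the empty pattern. Then (B1) holds by Step~2, and $\|Q_0-\bar P_0\|_1\le2(4/d)^\ell$.

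Since $\bar P_1(\pi^*)\ge1-\theta'$, we can write $\bar P_1=(1-\theta')Q_1+\theta'R$, where $R$ is a distribution of mean size at most $5\ell/\theta'$. The measure $(P_1-P_0)-(\bar P_1-Q_0)$ has total mass zero, and its positive and negative parts each have mass at most $\eta'/(\ell\kappa)$. Adding equal mass at the empty pattern to both parts, we write it as $\eta'(R_+-R_-)$, where $R_\pm$ are distributions of mean size at most one. Set $Q_-=R_-$ and $Q_+=(\theta'R+\eta'R_+)/(\theta'+\eta')$. All four states have mean size at most $5\ell/\theta'$, and
\begin{equation}
(1-\theta')Q_1+(\theta'+\eta')Q_+-\eta'Q_--Q_0=P_1-P_0 .
\label{eq:identity}
\end{equation}

\emph{Step 4: property (B2).} Fix $\xi$, a set $I$ of $D'$ new switches, and states for the other new switches. By Eq.~\eqref{eq:identity}, we must integrate the patterns in $I$ against $P_1-P_0$. The other patterns have independent sizes in $[0,\ell\kappa]$, with total mean at most $S/3$. By the Chernoff bound, their total exceeds $S$ with probability at most $e^{-S/(3\ell\kappa)}$. Since $\|P_1-P_0\|_1\le6$, this event contributes at most the second term of $\varepsilon'$.

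Outside this event, no pattern is replaced in Step~2, because $\ell\kappa D'\le S$. Condition on the other patterns and their slots, and call the remaining slots free. For a set $Y$ of old switches in free slots, let $G(Y)$ be the old function $F$ with $\alpha$ on $Y$, state $0$ on the rest of the free slots, and the conditioned states elsewhere. After integrating out the letters, the quantity to be bounded is
\begin{equation}
\int\E[G(Y)\mid c]\ d\big(p_1^{\otimes\ell}-p_0^{\otimes\ell}\big)^{\otimes I}(c).
\label{eq:target}
\end{equation}
Here each address $a$ of $I$ receives $c_a$ free slots at random without replacement, and $Y$ is the set of switches so selected. In particular, $|Y|\le\ell b\kappa D'$.

Let $\Delta_U$ denote the mixed difference in the coordinates $U$, so that $G(Y)=\sum_{U\subseteq Y}\Delta_UG(\emptyset)$. Order the old switches, and group the sets with $|U|\ge D$ by their $D$ largest elements. This gives
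\begin{equation}
G(Y)=\sum_{U\subseteq Y,\,|U|<D}\Delta_UG(\emptyset)+\sum_{U\subseteq Y,\,|U|=D}\Delta_UG(\{i\in Y:i<\min U\}).
\label{eq:taylor}
\end{equation}

For a fixed $U$, the probability that $U\subseteq Y$ is a polynomial in the counts of degree at most $|U|$. Indeed, it is a sum over assignments of addresses to the slots that $U$ meets. An assignment using each address $a$ exactly $u_a$ times has probability $\prod_ac_a(c_a-1)\cdots(c_a-u_a+1)$, divided by a number that does not depend on $c$. A monomial of degree below $dD'$ has degree below $d$ in the counts of some switch of $I$. By Lemma~\ref{lem:moments}, the first sum in Eq.~\eqref{eq:taylor} therefore contributes zero to Eq.~\eqref{eq:target}.

Each term of the second sum is a value of the old $F$ with $D$ arguments $\omega$ and at most $\ell b\kappa D'$ arguments $\alpha$. By the old (B2), its modulus is at most $(1+2\eta)^{\ell b\kappa D'}\varepsilon\le e^{D'}\varepsilon$. There are at most $\binom{\ell b\kappa D'}{D}\le(e\ell b\kappa/d)^D$ such terms, and the measure in Eq.~\eqref{eq:target} has variation at most $2^{D'}$. The total is at most $(6\ell b\kappa)^D\varepsilon$.
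\end{proof}

Each application divides $D$ by $d$, but divides the number of switches only by $O(B)$. We now iterate with $B$ much smaller than $d$.

\begin{theorem}
\label{thm:lower}
For every $\zeta>0$ there is $C_\zeta$ such that, for all sufficiently small $\gamma$ and all $m\ge\gamma^{-C_\zeta}$,
\[
N(m,\gamma)\ge\exp(\gamma^{-2/3+\zeta}).
\]
This holds already for a binary target and feature dimension at most $1/\gamma$.
\end{theorem}

\begin{proof}
\emph{The board.} Fix an integer $J$, on which the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend. For a large integer $B$, set
\[
d=B^J,\quad K=d^J,\quad\ell=10J+1,\quad b=J(J+8),\quad A=60\ell(2\ell b)^J .
\]
We build boards $j=0,\dots,J$ with $D_j=d^{J-j}$ and $L_j$ switches, where $L_J=2Kd^6$ and $L_{j-1}=2AbBL_j$. Thus $L_0=O(Kd^7)$. Board $0$ comes from Lemma~\ref{lem:base} with $q=9d^{16}$. It has $\varepsilon_0=d^{-8K}$ and uses $r_0=O(K^{1+23/J})$ bits. Board $j\ge1$ comes from Lemma~\ref{lem:amplify} with $S=AL_j$ and $\theta_j=\frac14(2\ell b)^{j-J}$.

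The hypotheses of that lemma hold for large $B$. First, $\ell b\theta_{j-1}\le\theta_j/2$. Second, $\eta_j=O(d^{10j-5-\ell})=O(d^{-6})$ by induction. Third, $\ell L_j=O(d^{J+7})$, whereas $B^b=d^{J+8}$. Finally, $A\ge15\ell/\theta_j$ and $S\ge120\ell Kd^6$.

For large $B$ we also have $6\ell b\kappa\le d^6$, so $\varepsilon_j\le d^{6D_{j-1}}\varepsilon_{j-1}+e^{-Kd}$. Since $6\sum_jD_j\le7K$,
\[
\varepsilon_J\le d^{7K}\big(d^{-8K}+Je^{-Kd}\big)\le2^{-K}.
\]
The last board has $D=1$, $\theta=1/4$, and $\eta\le1/8$. Its lists have length $K^{O(1)}$, and its terms have width at most $w=2(\ell b)^J$.

\emph{The source head.} Index $2K$ of the switches by a level $j\in[K]$ and a label $y\in\{\pm1\}$, and keep all other switches in state $0$. The feature of $X$ is the unit vector $z=(X,\mathbf 1-X,1)/\sqrt{r_0+1}$. Each entry $\tau$ in the list of switch $(j,y)$ becomes a source class with target label $y$ and logit
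\[
\gamma_B\,j\Big(\sum_{i\in\tau}X_i-|\tau|+1\Big),\qquad\gamma_B=\frac1{Kw\sqrt{r_0+1}} .
\]
This is a linear function of $z$ with norm at most one. It equals $\gamma_Bj$ if $\tau$ is satisfied and is nonpositive otherwise. Suppose that $(j,y)$ is in state $1$ and all other switches of level at least $j$ are in state $0$. Then $z\in Z_{\gamma_B}(V)$ and $y(z)=y$ by (B1), whatever the lower states are. Let $Z$ be the finite set of features that arise in this way.

\emph{Doubling.} We claim that, for real $g$,
\begin{equation}
yg\ge1\text{ on }Z\text{ and }g\text{ has Fourier weight at most }W\quad\Longrightarrow\quad W\ge2^{K-2}.
\label{eq:claim}
\end{equation}
We may assume that $W\le2^{K-1}$. Let $E(x)=\E_{\Phi(x)}g(z)$, and let $M_j$ be the maximum of $|E(x)|$ over all $x$ that are $0$ above level $j$. Take $x$ attaining $M_{j-1}$, and choose $y$ with $yE(x)=-M_{j-1}$. For $s\in\Sigma$, let $x^s$ be $x$ with switch $(j,y)$ changed to $s$. Then $yE(x^1)\ge1$ and $|E(x^\pm)|\le M_j$. Since $z$ is affine in $X$, property (B2) gives
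\[
\tfrac12\ge2^{-K}W\ge y\sum_s\omega(s)E(x^s)\ge\tfrac34+M_{j-1}-\tfrac12M_j .
\]
So $M_j\ge2M_{j-1}+1/2$, and $W\ge M_K\ge2^{K-2}$.

\emph{Choice of parameters.} We have $K^{3/2}\le1/\gamma_B=O(K^{3/2+12/J})$, and consecutive values of $K=B^{J^2}$ have bounded ratio. Take the largest $B$ with $\gamma_B\ge\gamma$. Then $K=\Omega(\gamma^{-1/(3/2+12/J)})$ and $K\le\gamma^{-2/3}$. There are $K^{O(1)}$ classes, the dimension is $O(K^{1+23/J})$, and every realizing head has norm at least $c2^K$. Taking $J$ large in terms of $\zeta$ completes the proof.
\end{proof}

\section{Bounds for Spectrally Normalized Source Heads}

The class vectors in Theorem~\ref{thm:lower} are strongly correlated. We now show that this is necessary: for orthonormal class vectors, and more generally under the spectral normalization of~\cite{bft}, the exponent is $1/2$. We need a variant of Markov's inequality.

\begin{lemma}
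\label{lem:markov}
Let $K\ge1$. Suppose that a polynomial $P$ satisfies $|P|\le M$ on $[0,1]$, and $|P|\le2^K$ at all complex points within $1/24$ of $[0,1]$. Then $|P'(0)|\le1352K^2(1+M)$.
\end{lemma}

\begin{proof}
The map $u\mapsto(2-u-u^{-1})/4$ sends the unit circle onto $[0,1]$ and the circle $|u|=e^s$ onto an ellipse. This ellipse lies within $\frac12\sinh s$ of $[0,1]$ and surrounds the disc of radius $s^2/4$ about $0$. For $s=1/13$, we have $|P|\le2^K$ on it. By the three circles theorem, $|P|\le2(1+M)$ on the ellipse with $s=1/(13K)$, and hence inside it. Cauchy's estimate gives the claim.
\end{proof}

\begin{theorem}
\label{thm:spectral}
For all sufficiently small $\gamma$ and all $m\ge1/\gamma$,
\[
\exp(c\gamma^{-1/2})\le N_{\rm sp}(m,\gamma)\le\exp(C\gamma^{-1/2}\log m).
\]
The lower bound holds with $V$ an identity matrix.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $\lambda=Vz$, so that $\|\lambda\|\le1$. Let $\chi$ equal $0$ on $(-\infty,-\gamma]$, equal $1$ on $[0,\infty)$, and be linear in between. Define the soft rank $n_s=\sum_{s'\ne s}\chi(\lambda_{s'}-\lambda_s)$. Define the gate $g_s=\chi(\lambda_s-\sqrt\gamma-2\gamma)$, except that $g_s=1$ if $V$ has at most $1/\gamma$ rows. At most $1/\gamma$ logits exceed $\sqrt\gamma$, so in both cases $g_s>0$ implies $n_s\le1/\gamma$.

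Let $D=\lceil\sqrt{2/\gamma}\rceil$, and define $Q(v)=(\sin D\vartheta/(D\sin\vartheta))^4$, where $\sin^2\vartheta=\gamma v$. This is a polynomial of degree $2D-2$, with $Q(0)=1$ and $0\le Q(v)\le\min\{1,1/(4v^2)\}$ on $[0,1/\gamma]$. Put
\[
A_t=\sum_{s:f(s)=t}g_sQ(n_s),\qquad B_t=\sum_{s:f(s)=t}(2m)^{(\min\{\lambda_s,\sqrt\gamma+2\gamma\}+\sqrt\gamma)/\gamma}.
\]
Take $z\in Z_\gamma(V)$ and $s=h_V(z)$. Then $n_s=0$, while the class with the $i$-th largest logit has soft rank at least $i-1$ and gate at most $g_s$. Hence $\mar(A,f(s))\ge(1-\pi^2/24)g_s\ge g_s/2$. If $g_s<1$, then $V$ has more than $1/\gamma$ rows, so $-\sqrt\gamma\le\lambda_s<\sqrt\gamma+2\gamma$ and $\mar(B,f(s))\ge1/2$. In all cases, $0\le B_t\le R=m(2m)^{2+2/\sqrt\gamma}$. Thus $2B+(4R+2)A$ has margin at least one.

The weight $\sum_j|c_j|(1+\|\xi_j\|)^{1/4}$ of a Fourier sum is submultiplicative. As a polynomial in $\gamma v$, $Q$ is bounded by one on $[0,1]$, so its coefficients are $e^{O(D)}$. By Lemma~\ref{lem:fourier}(a), each coordinate of $2B+(4R+2)A$ therefore has such a weight at most $W=\exp(O(\gamma^{-1/2}\log m))$. Dropping the frequencies above $(8W)^4$ changes it by at most $1/8$. Lemma~\ref{lem:fourier}(b) approximates the real part of what remains within $1/8$, with norm $O(W^9)$. Doubling the result gives a realizing head.

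\emph{Lower bound.} Let $K=\lfloor(88000\gamma)^{-1/2}\rfloor$ and $L=22000K^2$. For $X\in\{-2K,\dots,2K\}^{2L}$, let $z=(X,-X)/(4K\sqrt L)$, and let $V$ be the identity on these $4L\le m$ coordinates. Give $L$ coordinates of $X$ the label $+1$ and the others the label $-1$. The two classes $\pm X_i$ inherit the label of $X_i$. If a unique coordinate maximizes $|X_i|$, then $z\in Z_\gamma(V)$ and $y(z)$ is its label. Suppose that $yg\ge1$ on $Z_\gamma(V)$ and that $g$ has Fourier weight at most $W\le2^K$.

Let $d_t$ be uniform on $\{\pm t\}$, and let $\bar d$ be the average of $d_0,\dots,d_K$. For $K\le j\le2K$, put
\[
\mathcal M_j=\{\tfrac12d_0+\tfrac14\bar d+\tfrac14\nu:\ \nu\in\conv(d_0,\dots,d_j)\}.
\]
Let $E(\mu^+,\mu^-)$ be the mean of $g$ when the coordinates are independent and those with label $y$ have law $\mu^y$. Let $M_j$ be the maximum of $|E|$ on $\mathcal M_j^2$. For $j>K$, take a pair attaining $M_{j-1}$, choose $y$ with $yE=-M_{j-1}$, and write $\mu^y=\frac12d_0+\frac14\bar d+\frac14\nu$.

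For $\nu'\in\conv(d_0,\dots,d_j)$, let $P_{\nu'}(q)$ be the value of $E$ when $\mu^y$ is replaced by $\mu^y+q(\nu'-\nu)/4$. This polynomial is bounded by $M_j$ on $[0,1]$. To bound it at complex points, fix $\xi\in\R$ and write $\psi(\mu)=\int(1-\cos\xi x)\,d\mu(x)$. We have $\psi(d_t)\le2\psi(d_a)+2\psi(d_{|t-a|})$. Averaging over $0\le a\le K$ gives $\psi(d_t)\le6\psi(\bar d)$ for $t\le K$, and hence $\psi(d_t)\le24\psi(\bar d)$ for $t\le2K$.

The characteristic function of a member of $\mathcal M_j$ lies in $[0,1-\psi(\bar d)/4]$. Moving $q$ by at most $1/24$ changes it by at most $\psi(\bar d)/4$, so its modulus stays at most one. Thus $|P_{\nu'}|\le W$ within $1/24$ of $[0,1]$, and Lemma~\ref{lem:markov} applies.

The derivative of $E$ in the direction $d_j-\mu^y$ equals $4P_{d_j}'(0)-4P_{\mu^y}'(0)$. It is also the sum, over the $L$ coordinates with label $y$, of the change in the mean of $g$ when that coordinate is drawn from $d_j$. That coordinate is then the unique largest in absolute value, so each change times $y$ is at least $1+M_{j-1}$. Therefore
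\[
L(1+M_{j-1})\le8\cdot1352K^2(1+M_j).
\]
So $1+M_j$ at least doubles at each step, and $W\ge M_{2K}\ge2^K-1$.
\end{proof}

\section{Bounds for the Transferred Model}

We return to the setting of Section~\ref{sec:setting}. The upper bounds replace Assumption~1 of~\cite{mpa} by a margin risk of the source model, which can be computed from data. As in~\cite{mpa}, $\tilde\mcS$ denotes the target inputs labeled by the source model.

\begin{corollary}
\label{cor:upper}
Fix $\gamma\in(0,1]$ and $\Gamma>N(m,\gamma)$. Let $\Omega_k$ be the heads of norm at most $\Gamma$, and let $\rho=1$. Then
\[
\widehat R_{\mcT,1}(w^*,k^*)\le\widehat R_{\mcS,\gamma}(w^*,V)+1-\mathrm{MPA}(\mcT|\mcS).
\]
If instead the $n$ target examples are iid and independent of the source model, then with probability at least $1-\delta$,
\[
R_T(w^*,k^*)\le\widehat R_{\tilde\mcS,\gamma}(w^*,V)+1-\mathrm{MPA}(\mcT|\tilde\mcS)+\frac{Cm_T\Gamma}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
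\]
\end{corollary}

\begin{proof}
The class $\Omega_k$ contains a head that realizes $(V,f_{\rm mp},\gamma)$. It has margin at least one on every example with source margin at least $\gamma$ and $t_i=f_{\rm mp}(s_i)$. This proves the first inequality, for $\tilde\mcS$ as well as $\mcS$. By~\cite[Theorem~9.2]{mohri}, with probability at least $1-\delta$, all heads in $\Omega_k$ satisfy $R_T\le\widehat R_{\mcT,1}+4m_T\mathfrak R_n+\sqrt{\log(1/\delta)/(2n)}$. Here $\mathfrak R_n$ is the Rademacher complexity of their coordinate functions, which is $O(\Gamma/\sqrt n)$ by the contraction inequality.
\end{proof}

By Theorem~\ref{thm:upper}, the complexity term is small once $n\ge m_T^2\exp(C\gamma^{-2/3}\log^{5/3}m)$. The next result shows that the exponent cannot be lowered, even when the MPA is perfect.

\begin{corollary}
\label{cor:lower}
For every $\zeta>0$ and all sufficiently small $\gamma$, there are a source task with $\gamma^{-O_\zeta(1)}$ classes and a binary target task with the following properties. The extractor $w^*$ is the identity, and every sample has $\widehat R_{\mcS,\gamma}(w^*,V)=0$ and $\mathrm{MPA}(\mcT|\mcS)=1$. Yet for every $n$, with probability at least $0.9$, all heads $k$ and all $\rho>0$ with $\widehat R_{\mcT,\rho}(w^*,k)=0$ satisfy
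\[
\|k\|_*/\rho\ge c\min\{\sqrt n,\ \exp(\gamma^{-2/3+\zeta})\}.
\]
\end{corollary}

\begin{proof}
Take $V$, $Z$, and $K$ from the proof of Theorem~\ref{thm:lower}. Label $z\in Z$ by $h_V(z)$ in the source task and by $y(z)$ in the target task. Let $\mathcal U$ be the compact set of functions $\pm\sigma(\ip uz+b)$ on $Z$ with $\|(u,b)\|\le1$. By Lemma~\ref{lem:fourier}(a) and Eq.~\eqref{eq:claim}, every $g\in\conv\mathcal U$ has $\min_Zyg\le C2^{-K}$. The minimax theorem gives a distribution on $Z$ with $\E[yg]\le C2^{-K}$ for all $g\in\mathcal U$. We draw the inputs from it.

By symmetrization, contraction, and Markov's inequality, with probability at least $0.9$ all the corresponding empirical means are at most $C(2^{-K}+n^{-1/2})$. If $\widehat R_{\mcT,\rho}(w^*,k)=0$, averaging the margin over the sample gives $\rho\le\sqrt2\,\|k\|_*\,C(2^{-K}+n^{-1/2})$.
\end{proof}

\section{Discussions}

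In Corollary~\ref{cor:lower}, the majority predictor makes no errors, so Assumption~1 of~\cite{mpa} forces $\widehat R_{\mcT,\rho}(w^*,k^*)=0$. The definition of $\mathcal F_{\mathcal A}$ in~\cite{mpa} and Cauchy--Schwarz give $\mathcal F_{\mathcal A}\ge\|k^*\|_*/\sqrt2$ for zero reference matrices, and $\mathcal F_{\mathcal A}\ge\|k^*\|_*/\sqrt r$ for arbitrary ones. The complexity term is thus at least $c$, respectively $c\sqrt\gamma$, for each $n\le\exp(2\gamma^{-2/3+\zeta})$, whatever the width and the training procedure.

A second hidden layer removes this cost. In the spirit of the construction in~\cite{srv1}, the scores
\[
k_t(z)=\sum_{s:f(s)=t}\sigma\Big(\gamma-\sum_{s'}\sigma(\ip{v_{s'}-v_s}z)\Big)
\]
have margin $\gamma$ on $Z_\gamma(V)$, and they use $O(m^2)$ units with bounded weights.

Our lower bounds concern heads that match the majority predictor on the whole sample, as the assumption requires. They limit what this kind of norm-based bound can certify. They are not lower bounds on the true risk, and they do not cover heads that may miss a constant fraction of the sample. The upper and lower bounds also leave lower-order factors in $\log N$ and $\log N_{\rm sp}$ undetermined.

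\section{Conclusion}

With polynomially many source classes, the worst-case norm that a one-hidden-layer head needs to match the majority predictor has margin exponent $2/3$ in general and $1/2$ under spectral normalization. The MPA depends only on the labels and cannot detect this cost. For a fixed margin and $m\to\infty$, the optimal dependence on $m$ remains open.

\end{document}
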